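\documentclass[10pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\wick}[1]{{:}\,#1\,{:}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{A likelihood analysis of the Rosenblatt and Hermite processes: efficiency of maximum likelihood at every value of the self-similarity parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We observe $N$ consecutive unit increments of a Hermite process of known order $q\ge2$, with unknown self-similarity index $H\in(1/2,1)$ and unknown scale. The case $q=2$ is the Rosenblatt process. We prove that this model is locally asymptotically normal at rate $\sqrt N$ at every parameter value. The exact maximum likelihood estimator, taken over a compact set with the true value in its interior, is asymptotically normal and efficient, and the likelihood ratio statistic for $H$ has a $\chi^2$ limit. The main tool is a forgetting theorem for the hidden long-memory Gaussian noise. We prove it by restarting this noise at a random time, selected from the quadratic variation of the sample.
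\end{abstract}

\maketitle

\section{Introduction}

A process is $H$-self-similar when a dilation of time by $c$ multiplies it, in law, by $c^H$. The basic examples with stationary increments and long memory are the Hermite processes, which are the limits in the noncentral limit theorem \cite{DM,Ta}. The process of order $1$ is the fractional Brownian motion (fBm), and the process of order $2$ is the Rosenblatt process. All orders share one covariance, but only the first is Gaussian.

For the fBm, the estimation of $H$ is well understood. Dahlhaus \cite{Da} proved that maximum likelihood is efficient, and the model is locally asymptotically normal (LAN), see \cite{CGLL,BF}. The picture for $q\ge2$ is quite different. Bardet and Tudor \cite{BT} showed that the wavelet variation of the Rosenblatt process is dominated by its second chaos, whatever the number of vanishing moments. At scale $a$ their estimator has the rate $(N/a)^{1-H}$ and a Rosenblatt limit. Slow rates and Rosenblatt limits also occur for quadratic variations \cite{TV,CTV}, for the Whittle estimator \cite{BT2} and for wavelet estimators applied to Hermite polynomials of Gaussian sequences \cite{CRTT}. Gaussian limits are recovered in \cite{AT,LT} by keeping a sparse set of coefficients, at a rate much slower than $\sqrt N$. The lack of any result on maximum likelihood is pointed out in \cite{BT}. Even the smoothness of the joint densities of the Rosenblatt process is recent \cite{LNNT}.

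Our aim is to prove Dahlhaus's theorem for all Hermite processes. Fix $q\ge2$, let $Z$ be the Hermite process of order $q$ and index $H$ with $\E Z_1^2=1$, and suppose that we observe
\[
X_k=\sigma(Z_k-Z_{k-1}),\quad 1\le k\le N,\qquad \theta=(H,\sigma)\in\Theta=(1/2,1)\times(0,\infty).
\]
Let $p_{N,\theta}$ be the density of the sample and $\ell_N=\nabla_\theta\log p_{N,\theta}$ its score. We show that for \emph{every} $\theta\in\Theta$ there is a positive definite matrix $I(\theta)$ such that
\begin{equation}\label{LAN}
\log\frac{p_{N,\theta+h/\sqrt N}}{p_{N,\theta}}=\frac{h^\top\ell_N}{\sqrt N}-\frac12h^\top I(\theta)h+o_P(1),\qquad
\frac{\ell_N}{\sqrt N}\xrightarrow{\ \mathcal D\ }\mathcal N(0,I(\theta))
\end{equation}
for all $h\in\R^2$ (Theorem \ref{thLAN}). When $\theta$ is interior to a compact parameter set, the maximum likelihood estimator over that set satisfies $\sqrt N(\widehat\theta_N-\theta)\to\mathcal N(0,I(\theta)^{-1})$, which is the best possible limit for a regular estimator (Theorem \ref{thMLE}).

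The difficulty is to exclude exceptional parameter values. A bound on the Fisher information cannot do this, even under weak dependence. For instance, observe $\varepsilon_{k-1}\varepsilon_k$, where the $\varepsilon_k$ are independent signs of mean $\vartheta$. At $\vartheta=0$ the local likelihood ratio tends to $e^{-h^2/2}\cosh(hG)$ with $G$ standard normal, and LAN fails. The reason is that one hidden sign influences the whole sample. For hidden Markov models this is usually ruled out by exponential forgetting of the filter \cite{BRR}, which is not available for a long-memory noise.

We proceed in two steps. First we reveal a hidden Markov state every $n$ observations. The enlarged model is LAN. For large $n$, subadditivity shows that its score is almost determined by the sample and the noise near the two ends. Then we prove that the ends can be forgotten (Theorem \ref{thforget}). To do so we restart the noise, without its past, at a random time. Over a window of length $L$ the restart costs a multiple of $\log L$ in entropy, and the choice of the time supplies $\log L$. When the memory is strong the cost is too high at a typical time, so we must use times at which the noise is unusually quiet. These times have to be found from the sample. This is possible because of the phenomenon studied in \cite{BT,CTV}: the quadratic variation reproduces the Wick square of the noise.

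The balance of cost and entropy goes back to Thouless \cite{Th} for long-range Ising chains. Hiding a singular drift at a random time is the problem of Davis and Monroe \cite{DaM} (see also \cite{Ya}), and we use a truncated second moment as in the theory of multiplicative chaos \cite{Be}. The preservation of LAN under loss of information was studied in general by Le Cam and Yang \cite{LY}.

Section \ref{S2} contains preliminaries. Section \ref{S3} treats the sample completed by hidden states, and Section \ref{S4} proves the forgetting theorem. The statistical results are in Section \ref{S5}.

\section{Preliminaries}\label{S2}

\subsection{Wick powers of the fractional noise}

Put $\alpha=2(1-H)/q\in(0,1/q)$ and $d=(1-\alpha)/2\in(1/4,1/2)$. Let $\xi$ be the centered generalized Gaussian process with
\[
\E\,\xi(f)^2=\frac1{2\pi}\int|\hat f(\omega)|^2|\omega|^{-2d}d\omega=c_d\iint\frac{f(s)f(t)}{|s-t|^{\alpha}}\,ds\,dt,\qquad c_d=\frac{\sin(\pi d)\Gamma(\alpha)}{\pi}.
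\]
We write multiple Wiener--It\^o integrals as Wick products, so that $Z_t=c_{q,H}\int_0^t\wick{\xi(s)^q}\,ds$ with $c_{q,H}>0$. Thus $X_k$ is a function of $\xi|_{(k-1,k)}$. We use the isometry, hypercontractivity and the product formula \cite{Ja}. For a step function $\psi$, the last one reads
\begin{equation}\label{prod}
\Big(\int\psi\,\wick{\xi^q}\Big)^2=\sum_{r=0}^q(q-r)!\binom qr^2c_d^{q-r}\iint\frac{\psi(s)\psi(t)}{|s-t|^{(q-r)\alpha}}\wick{\xi(s)^r\xi(t)^r}\,ds\,dt.
\end{equation}
Constants $C,c$ may change from line to line. They may depend on $q$ and $\theta$.

\begin{lemma}\label{cov}
Let $G=\int\wick{\xi(t_1)\cdots\xi(t_p)}\,\varrho(dt)\in L^2$, where $p\ge1$ and $\varrho$ is a finite signed measure with compact support. The covariance of $G$ with its translate by $k$ is $O(k^{-p\alpha})$. It is $O(k^{-p\alpha-1})$ if $\varrho$ has total mass zero.
\end{lemma}
{\bf Proof: } We may take $\varrho$ symmetric. For large $k$ the covariance is $p!\,c_d^p\iint\prod_i|k+t_i'-t_i|^{-\alpha}\varrho(dt)\varrho(dt')$, and the integrand is $k^{-p\alpha}+O(k^{-p\alpha-1})$. \qed

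\subsection{A Markovian representation}

We realize all the noises as superpositions of the same Ornstein--Uhlenbeck processes, in the spirit of \cite{CC}. Let $W$ be an isonormal process on the Hilbert space $\mathcal H$ of functions on $\R\times(0,\infty)$ with
\[
\|\psi\|^2=\iint\frac{(\partial_t\psi)^2+\lambda^2\psi^2}{2\lambda}\,dt\,d\lambda<\infty.
\]
We identify $\psi$ with $W(\psi)$. The \emph{state} $O_t$ is the family $O_t(b)=W(b(\lambda)e^{-\lambda|\cdot-t|})$, $b\in L^2(0,\infty)$. It satisfies $\E[O_t(b)W(\psi)]=\int b(\lambda)\psi(t,\lambda)d\lambda$. The weight $w(\lambda)=(\sin(\pi d)/\pi)^{1/2}\lambda^{-d}$ satisfies
\begin{equation}\label{w}
\int_0^\infty\frac{2\lambda\,w(\lambda)^2}{\lambda^2+\omega^2}\,d\lambda=|\omega|^{-2d}.
\end{equation}
Hence we may take $\xi(f)=W\big(w(\lambda)\,f*e^{-\lambda|\cdot|}\big)$. Then $\E[\xi(f)W(\psi)]=\int f\bar\psi$, where $\bar\psi(t)=\int w(\lambda)\psi(t,\lambda)d\lambda$ in the sense of distributions. The law of the states does not depend on $\theta$, and time translations are ergodic.

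Let $\mathcal E_{a,b}$ be the closed span of $O_a$ and $O_b$. Let $\mathcal B_{a,b}$ be the space of $\psi\in\mathcal H$ that vanish for $t\notin(a,b)$. The closed span of $(O_t)_{a\le t\le b}$ is $\mathcal E_{a,b}\oplus\mathcal B_{a,b}$, and $\mathcal B_{a,b}$ is orthogonal to $O_t$ for $t\notin(a,b)$. This gives the Markov property: given the states at the points of a partition, the pieces of the path are independent, and the law of each piece depends only on its endpoints.

\subsection{Scores}

We use two facts on differentiability in quadratic mean (DQM). First, a family of densities that is $C^1$ in the parameter and has continuous Fisher information is DQM \cite[Theorem 12.2.2]{LR}. By uniform integrability, this continuity holds when the score has locally bounded fourth moments. Second, the law of a statistic in a DQM family is DQM, and its score is the conditional expectation of the original score \cite{LY}.

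\begin{lemma}\label{latent}
There is a $\sigma$-field $\mathcal Z$, not depending on $\theta$ and containing the states at integer times, given which the $X_k$ are independent with densities $\rho_{k,\theta}$ that are $C^1$ in $\theta$. The scores $s_k=(\nabla_\theta\log\rho_{k,\theta})(X_k)$ are stationary and centered given $\mathcal Z$. Each $s_k$ is an even function of $(O_t)_{k-1\le t\le k}$, and $\E|s_k|^4$ is locally bounded in $\theta$.
\end{lemma}
{\bf Proof: } In each cell $(k-1,k)$ place $20q$ translates $a_{k,i}$ of a smooth bump $a\ge0$, with disjoint supports and periodically in $k$. Take a bump $b\ge0$ on $(0,\infty)$ such that the variables $\zeta_{k,i}=W(a_{k,i}(t)b(\lambda))$ are standard. They are independent. Let $\mathcal Z$ be generated by their orthogonal complement. Then $\xi=\xi^0+(\int wb)\sum\zeta_{k,i}a_{k,i}$, with $\xi^0$ measurable with respect to $\mathcal Z$. The binomial formula for Wick powers gives
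\[
X_k=F(\zeta_k)=\sum_{i=1}^{20q}P_{k,i}(\zeta_{k,i}),
\]
where $P_{k,i}$ is a polynomial of degree $q$ with $\mathcal Z$-measurable coefficients and a deterministic positive leading coefficient. The covariance of $X_k$ at two parameters $\theta,\theta'$ is a smooth multiple of $\iint_{[0,1]^2}|s-t|^{H+H'-2}ds\,dt$. So the coefficients are smooth $L^2$-valued functions of $\theta$. By hypercontractivity and Sobolev embedding they have smooth versions, whose local $C^1$ norms have all moments.

Van der Corput's lemma gives $|\E[e^{iuP_{k,i}(\zeta_{k,i})}\mid\mathcal Z]|\le C|u|^{-1/q}$, whatever the lower coefficients are. By Fourier inversion, $\rho_{k,\theta}$ is bounded and $C^1$ in $\theta$, and its gradient is locally bounded by a variable with all moments.

Gaussian integration by parts, used as in \cite{Go}, shows that each coordinate of $s_k$ equals $\E[\zeta_k\cdot u-\mathrm{div}\,u\mid X_k,\mathcal Z]$, where $u=(\partial_\theta F)\nabla_\zeta F/|\nabla_\zeta F|^2$. Since $P(|P'_{k,i}(\zeta_{k,i})|\le\epsilon\mid\mathcal Z)\le C\epsilon^{1/(q-1)}$, we have $P(|\nabla_\zeta F|\le\epsilon)\le C\epsilon^{20}$. Moreover $|\zeta_k\cdot u-\mathrm{div}\,u|$ is at most $1+|\nabla_\zeta F|^{-2}$ times a variable with all moments. This bounds $\E|s_k|^4$. Finally, $W\mapsto-W$ multiplies $X_k$ by $(-1)^q$ for every $\theta$, so it preserves $s_k$. \qed

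Consequently $p_{N,\theta}(x)=\E\prod_k\rho_{k,\theta}(x_k)$ is $C^1$ in $\theta$, and we always use this version. Locally uniformly in $\theta$,
\begin{equation}\label{L4}
\ell_N=\E\Big[\sum_{k\le N}s_k\,\Big|\,X_1,\dots,X_N\Big],\qquad \|\ell_N\|_4\le\Big\|\sum_{k\le N}s_k\Big\|_4\le C\sqrt N.
\end{equation}

\section{The sample completed by hidden states}\label{S3}

\subsection{Asymptotic normality of the completed model}

Fix $\theta$. For integers $a<b$, let $\tau_{a,b}=\E[\sum_{a<k\le b}s_k\mid X_{a+1},\dots,X_b,O_a,O_b]$. With $M=\lceil N/n\rceil$, put
\[
J_n=\E\,\tau_{0,n}\tau_{0,n}^\top,\qquad S_N^{(n)}=\sum_{j=1}^M\tau_{(j-1)n,jn}.
\]
By the Markov property, $S_N^{(n)}$ is the score of the \emph{completed model}, in which $X_1,\dots,X_{Mn}$ and $O_0,O_n,\dots,O_{Mn}$ are observed. Its terms are independent and centered given these states.

\begin{prop}\label{completed}
The limit $I(\theta)=\lim_n J_n/n$ exists, and
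\begin{equation}\label{sub}
\lim_{M\to\infty}\frac1{Mn}\E\big|S_{Mn}^{(n)}-\tau_{0,Mn}\big|^2=\tr\big(J_n/n-I(\theta)\big)=:\epsilon_n^2.
\end{equation}
For fixed $n$, the completed model satisfies (\ref{LAN}) with $S_N^{(n)}$ and $J_n/n$ in place of $\ell_N$ and $I(\theta)$.
\end{prop}
{\bf Proof: } The vector $\tau_{0,n+n'}$ is a conditional expectation of the orthogonal sum $\tau_{0,n}+\tau_{n,n+n'}$. Hence $J_{n+n'}\le J_n+J_{n'}$, and the limit exists. Likewise $\tau_{0,Mn}$ is a conditional expectation of $S_{Mn}^{(n)}$, so the expectation in (\ref{sub}) equals $\tr(MJ_n-J_{Mn})$.

Write $\tau_j$ for the $j$th term of $S_N^{(n)}$, and $(1+\Delta_j/2)^2$, with $\Delta_j\ge-2$, for the conditional likelihood ratio of the $j$th block. Let $\E'$ denote expectation given the revealed states. By DQM, $\sqrt N\Delta_j\to h^\top\tau_j$ in $L^2$ and $N\E'\Delta_j\to-\frac14\E'(h^\top\tau_j)^2$ in $L^1$. Conditional independence and the ergodic theorem give
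\[
\sum_j\Delta_j=\frac{h^\top S_N^{(n)}}{\sqrt N}-\frac{h^\top J_nh}{4n}+o_P(1),\qquad\sum_j\Delta_j^2=\frac{h^\top J_nh}{n}+o_P(1),
\]
and $\max_j|\Delta_j|=o_P(1)$. It remains to expand the logarithm and to apply the central limit theorem for stationary ergodic martingale differences to $(\tau_j)$. \qed

\subsection{A wavelet expansion of the score}

By a \emph{wavelet polynomial} we mean a centered polynomial in finitely many coefficients $\xi(f)$, with $f\in C_c^\infty(\R)$ and $\int f=0$. In this subsection $\tau$ denotes one coordinate of the score, and a subscript $j$ on a random variable denotes translation by $jn$.

\begin{lemma}\label{wav}
For each $n$ there is a wavelet polynomial $G$ such that $\|\sum_{j\in A}G_j\|_2\le C\sqrt{n|A|}$ for every finite set $A$, with $C$ independent of $n$, and
\[
\limsup_{M\to\infty}\,(Mn)^{-1/2}\Big\|\tau_{0,Mn}-\sum_{0\le j<M}G_j\Big\|_2\le\epsilon_n+n^{-1/2}.
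\]
\end{lemma}
{\bf Proof: } Put $\tn G=\sup_A|A|^{-1/2}\|\sum_{j\in A}G_j\|_2$. Call a first-chaos variable $v$ \emph{regular} if $\|\sum c_jv_j\|_2^2\le B_v\sum c_j^2$ for all finite sequences $(c_j)$. This holds when its translates have summable correlations. By the isometry,
\begin{equation}\label{bessel}
\tn{\wick{v\,v^{(2)}\cdots v^{(p)}}}\le\sqrt{p!\,B_v}\,\prod_{i\ge2}\|v^{(i)}\|_2 .
\end{equation}
All elements of $\mathcal B_{0,n}$ are regular. So are $O_0(b)$ and $O_n(b)$ when $b$ has compact support in $(0,\infty)$. The variable $\tau_{0,n}$ is even, and it is centered given $\mathcal E_{0,n}$. It is therefore an $L^2$ limit of combinations of Wick monomials in these regular variables, each of degree at least two and with a factor in $\mathcal B_{0,n}$. The translates of the error are orthogonal, so the limit also holds for $\tn\cdot$.

Let $\mathcal D_1=\{\xi(f):f\in C_c^\infty,\ \int f=0\}$. Let $\mathcal D_2$ be the span of the products $a(t)b(\lambda)$ of smooth compactly supported functions with $\int wb=0$. Both spaces consist of regular variables, and $\mathcal D_2$ is orthogonal to $\xi$.

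We claim that $\mathcal D_1+\mathcal D_2$ is dense. If $\psi\perp\mathcal D_2$, its Fourier transform in $t$ satisfies $(\omega^2+\lambda^2)\hat\psi=2\lambda w(\lambda)g(\omega)$ for some function $g$. By (\ref{w}), $\psi$ then lies in the closed span of $\xi$. This span is the closure of $\mathcal D_1$, since $\xi(R^{-1}f(\cdot/R))\to0$ in $L^2$ as $R\to\infty$. The claim follows.

By (\ref{bessel}) we can replace the factors of each monomial, one at a time, by nearby elements of $\mathcal D_1+\mathcal D_2$. Indeed, at each step some other factor is regular. We obtain $\tn{\tau_{0,n}-G-G'}\le1$, where $G$ is a wavelet polynomial and each Wick monomial of $G'$ has a factor in $\mathcal D_2$. All $G'_j$ are centered given $\xi$. As $J_n\le nJ_1$, conditioning on $\xi$ proves the first bound. Apart from a bounded number of indices $j\in[0,M)$, the $G_j'$ are also centered given $(\xi,O_0,O_{Mn})$. Conditioning on these variables and using (\ref{sub}) proves the second bound. \qed

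\subsection{Replacing the end states}

\begin{lemma}\label{margin}
Let $0<\epsilon<1/2$. There is a law $P^*$ for $(\xi|_{(0,N)},O_0,O_N)$ with the following properties. The marginal of $\xi|_{(0,N)}$ is unchanged. The pair $(O_0,O_N)$ is a function of $\xi|_{(0,\epsilon N)}$, $\xi|_{(N-\epsilon N,N)}$ and independent randomness. Finally $P^*\ll P$, and the law of $dP^*/dP$ does not depend on $N$.
\end{lemma}
{\bf Proof: } The isometry $\psi\mapsto N^{1/2}\psi(t/N,N\lambda)$ reduces the statement to $N=1$. Let $\Pi$ be the projection on the closed span of $\xi|_{(0,1)}$. Let $\Delta_{\rm Dir}$ and $\Delta_{\rm Neu}$ be the Dirichlet and Neumann Laplacians on $(0,1)$, and let $g\in C_c^\infty(0,1)$.

Expanding in sines and using (\ref{w}), we find $\psi^g\in\mathcal B_{0,1}$, linear in $g$, with $\bar\psi^g=g$ and $\|\psi^g\|^2=\langle g,(-\Delta_{\rm Dir})^dg\rangle$. Expanding in cosines and using Cauchy--Schwarz, we see that any $\psi$ with $\bar\psi=g$ on $(0,1)$ has $\|\psi\|^2\ge\langle g,(-\Delta_{\rm Neu})^dg\rangle$. This applies to $\Pi\psi^g$. Hence $Rg=(1-\Pi)\psi^g$ satisfies
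\[
\|Rg\|^2\le\big\langle g,[(-\Delta_{\rm Dir})^d-(-\Delta_{\rm Neu})^d]g\big\rangle=C\iint g(s)g(t)\sum_{j\in\mathbb Z}|s+t-2j|^{-1-2d}\,ds\,dt,
\]
by the method of images. The kernel is smooth on $(0,1)^2$. So $R$ extends continuously to distributions with compact support in $(0,1)$.

Take $\chi\in C_c^\infty(0,1)$ equal to $1$ on $[\epsilon/2,1-\epsilon/2]$. Let $P^*$ be induced by $W^*=W+R(\chi\xi)$. This shift leaves $\xi|_{(0,1)}$ unchanged. It moves the orthogonal component by an independent Cameron--Martin vector, so $P^*\ll P$.

For $e\in\mathcal E_{0,1}$, write $W(\Pi e)=\xi(f_e)$, where $f_e$ is in the closure of $C_c^\infty(0,1)$ in the Sobolev space of order $-d$. Since $\psi^g\perp e$, we have $\langle Rg,e\rangle=-\langle f_e,g\rangle$. Therefore
\[
W^*(e)=W((1-\Pi)e)+\xi((1-\chi)f_e).
\]
The first term is independent of $\xi|_{(0,1)}$. The second depends only on the two margins, because multiplication by $1-\chi$ is bounded on that Sobolev space. \qed

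\section{Restarting the noise}\label{S4}

\subsection{The drift that erases the past}

This section concerns only the law of $\xi$ at a fixed $\theta$. We use the moving average $\xi(t)=\Gamma(d)^{-1}\int_{-\infty}^t(t-s)^{d-1}dB_s$, and we let $(\mathcal F_t)$ be the filtration of the increments of the Brownian motion $B$. Splitting the integral at an integer $x$ gives $\xi=m_x+\xi^x$ on $(x,\infty)$. Here $\xi^x$ is independent of $\mathcal F_x$, and $m_x$ is a smooth $\mathcal F_x$-measurable function with $\E m_x(t)^2=C(t-x)^{-\alpha}$. For $t>x$, set
\begin{equation}\label{v}
v_x(t)=\frac1{\Gamma(-d)}\int_{-\infty}^x\frac{\xi(s)\,ds}{(t-s)^{1+d}}=-\frac{\sin\pi d}{\pi}\int_{-\infty}^x\Big(\frac{x-s}{t-x}\Big)^d\frac{dB_s}{t-s}.
\end{equation}
Let $\mathcal I^d$ be the Riemann--Liouville integral started at $x$. Beta integrals give the equality in (\ref{v}), as well as
\[
\mathcal I^dv_x=-m_x,\qquad \E\,v_x(x+t)^2=\frac\nu t,\qquad\nu=\frac{d\tan\pi d}{\pi}.
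\]
The last kernel in (\ref{v}) is homogeneous of degree $-1$, and $\int_0^\infty u^{d-1/2}(1+u)^{-1}du<\infty$. By Schur's test, the covariance operator of $v_x$ is bounded on $L^2(x,\infty)$.

Let $\chi$ be smooth, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$, and put $\chi_x=\chi(\cdot-x)$. Define the $\mathcal F_x$-measurable drift $u_x$ by $\mathcal I^du_x=-\chi_xm_x$. It is smooth. For $t>x+1$ it differs from $v_x(t)$ by $\Gamma(-d)^{-1}\int_x^{x+2/3}(t-s)^{-1-d}(1-\chi_x(s))m_x(s)\,ds$. Hence
\begin{equation}\label{u}
\E\int_x^\infty\big(u_x-v_x1_{(x+1,\infty)}\big)^2dt\le C.
\end{equation}

\subsection{Quiet times}

Let $L$ be a power of two and $r_0=\lfloor L^{1/(1+2\nu)}\rfloor$. Put $\gamma=0$ if $d\le0.45$, and $\gamma=1/4$ otherwise. With $Y_k=\int_{k-1}^k\wick{\xi^2}$, define for $r=1,2,4,\dots,L$
\[
\Lambda_x^r=z_r^{-1}\exp\Big(-\frac\gamma2\sum_{r_0<k\le r}k^{-2d}\,Y_{x-k+1}\Big),\qquad\Lambda_x=\Lambda_x^L,
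\]
where $z_r$ is chosen so that $\E\Lambda_x^r=1$. Under $P_x=\Lambda_xP$ the noise is centered Gaussian with a smaller covariance. Let $\beta(t)=\gamma\lceil x-t\rceil^{-2d}1_{r_0<x-t\le L}$. Completing the square gives
\begin{equation}\label{var}
\Var_{P_x}\,\xi(f+f')\le\int f^2/\beta+\Var_P\,\xi(f')\qquad\text{if } f=0\text{ where }\beta=0.
\end{equation}

\begin{lemma}\label{cost}
For $K\ge1$ and $1\le r\le L$,
\[
\E_{P_x}\int_r^{KL}v_x(x+t)^2dt\le0.91\log(L/r)+C_K.
\]
\end{lemma}
{\bf Proof: } If $d\le0.45$, then $\nu<0.91$ and the bound is immediate. Otherwise, split the first integral in (\ref{v}) at $x-r_0$ and $x-L$, and apply (\ref{var}) with $f$ the middle part. We have $|\Gamma(-d)|=\Gamma(2-d)/(d(1-d))>3.5$. So for $t\ge1$,
\[
\int f^2/\beta\le\frac4{\Gamma(-d)^2}\int_0^\infty\frac{(1+s)^{2d}}{(t+s)^{2+2d}}\,ds\le\frac1{3t}.
\]
The two other parts have variance at most $Cr_0^{1+2d}t^{-2-2d}+C/L$. This gives the bound $\frac13\log(L/r)+C_K$ for $r\ge r_0$. For $r<r_0$ we add at most $\nu\log r_0\le\frac12\log(L/r_0)$. \qed

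\begin{lemma}\label{tilt}
For dyadic $r\le L$ we have $\E_{P_y}[\Lambda_y/\Lambda_y^r]\le C(L/r)^{1/4}$. Moreover $\E[\Lambda_y^r\mid\mathcal F_x]\le C$ if $y-x\ge r$.
\end{lemma}
{\bf Proof: } We may assume $\gamma=1/4$, so that $\alpha<0.1$. Under $\Lambda_y^rP$, the ratio $\Lambda_y/\Lambda_y^r$ is the normalized exponential of a quadratic form. The first expectation is its second moment under that measure. Diagonalizing the form shows that it equals $\exp\sum_i\phi(\kappa_i)$, where
\[
\phi(\kappa)=\log(1+\kappa)-\tfrac12\log(1+2\kappa).
\]
The function $\phi$ is increasing and at most $\kappa^2/2$. Since $\Lambda_y^rP$ has a smaller covariance than $P$, the $\kappa_i$ are dominated by the eigenvalues of the kernel $\gamma c_d(st)^{-d}|s-t|^{-\alpha}$ on $(r,L)$. In logarithmic variables this is convolution by $\gamma k$ on an interval of length $\log(L/r)$, where $k(u)=c_d|2\sinh(u/2)|^{-\alpha}\in L^1\cap L^2$.

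By the Kac--Murdock--Szeg\H o theorem \cite{KMS}, the sum of $\phi$ over these eigenvalues, divided by the length, tends to $\frac1{2\pi}\int\phi(\gamma\hat k)$. (For the powers $\kappa^p$ with $p\ge2$ this is monotone convergence of the traces. One then approximates $\phi(\kappa)/\kappa^2$ by polynomials.) Write $k=k_0+k_1$ with $k_0(u)=c_de^{-\alpha|u|/2}$. Since $\alpha c_d\le1/\pi$, we have $\hat k_0(\omega)\le1/(\pi\omega^2)$ and
\[
\int k_1^2\le2c_d^2\int_0^1\frac{(z^{-\alpha}-1)^2}{1-z}\,dz\le\frac2{\pi^2}\int_0^1\frac{z^{-2\alpha}\log^2z}{1-z}\,dz=\frac4{\pi^2}\sum_{j\ge1}\frac1{(j-2\alpha)^3}<1.
\]
Use $\phi(a+b)\le\phi(2a)+\phi(2b)$ and $\int\log(1+a/\omega^2)d\omega=2\pi\sqrt a$. We get
\[
\frac1{2\pi}\int\phi(\gamma\hat k)\le\frac{1-2^{-1/2}}{\sqrt{2\pi}}+\frac18<\frac14,
\]
which proves the first bound.

For the second, write $\xi=m_x+\xi^x$ and integrate out $\xi^x$. We obtain $\E[\Lambda_y^r\mid\mathcal F_x]=e^{-\Phi}/\E e^{-\Phi}$, where $0\le\Phi\le\int_x^y(y-t)^{-2d}m_x(t)^2dt$. By Jensen's inequality this is at most $e^{\E\Phi}$. Finally $\E\Phi\le C\int_x^y(y-t)^{\alpha-1}(t-x)^{-\alpha}dt$, which does not depend on $x$ or $y$. \qed

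For an integer $K\ge5$, put $T=KL$ and $\mathcal J=\{2L,\dots,T-2L\}$.

\begin{prop}\label{quiet}
There are $\mathcal F_x$-measurable weights $\mu(x)$, with $0\le\mu(x)\le\Lambda_x/L$, such that
\begin{equation}\label{frost}
\sum_{x\in A}\mu(x)\le C(|A|/L)^{3/5}\quad\text{for every interval $A$ of at most $L$ integers.}
\end{equation}
For every $\eta>0$ there are $K$ and $L_0$ with the following property. If $L\ge L_0$, there is a probability $\widehat\mu$ on $\mathcal J$, depending only on $X_1,\dots,X_T$, such that $P(\widehat\mu\le\mu\text{ on }\mathcal J)\ge1-\eta$.
\end{prop}
{\bf Proof: } Let $\mathcal G_y$ be the event that $\Lambda_y\le K_0(L/r)^{1/3}\Lambda_y^r$ for all dyadic $r\le L$. By Lemma \ref{tilt} and Markov's inequality, $P_y(\mathcal G_y)\ge3/4$ for a constant $K_0$. For $0<y-x<L$, choose $r\le y-x<2r$ and use the second bound of that lemma. For $x=y$, use $\Lambda_y^1=1$. In both cases,
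\[
\E[\Lambda_x\Lambda_y1_{\mathcal G_y}]\le C\Big(\frac L{y-x+1}\Big)^{1/3}.
\]
Define
\[
U_y=\frac1L\sum_{y-L<x\le y}\Lambda_x\Big(\frac L{y-x+1}\Big)^{3/5}.
\]
Since $1/3+3/5<1$, we get $\E_{P_y}[U_y1_{\mathcal G_y}]\le C$. Hence $P_y(U_y\le K_1)\ge1/2$ for a constant $K_1$. Put
\[
\mu^-(y)=L^{-1}\Lambda_y1_{U_y\le K_1},\qquad\mu(y)=L^{-1}\Lambda_y1_{U_y\le4K_1}.
\]
To obtain (\ref{frost}), use the bound $U_y\le4K_1$ at the last $y\in A$ with $\mu(y)>0$.

The sums $M_i=\sum_{iL\le x<(i+1)L}\mu^-(x)$ are bounded by $K_1$ and have mean at least $1/2$. Each depends only on $\xi|_{((i-2)L,(i+1)L)}$. The maximal correlation of two Gaussian families equals their maximal linear correlation \cite{KR}. For two such windows at lag $j$, it does not depend on $L$, by scaling. It is $O(j^{-\alpha})$ as $j\to\infty$: the kernel $|j+s-t|^{-\alpha}$ is $O(j^{-\alpha})$ in $C^2$ on bounded sets, and $\|\xi(f)\|_2$ dominates the Sobolev norm of $f$ of order $-1$. By Chebyshev's inequality, $\sum_{\mathcal J}\mu^-\ge4$ with probability at least $1-\eta/2$ if $K$ is large, uniformly in $L$.

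It remains to estimate $\Lambda_x$ from the sample. This is trivial if $\gamma=0$, so let $\alpha<0.1$. By (\ref{prod}), the second chaos of $X_k^2$ has a kernel of mass $c_*>0$. Put $\widehat Y_k=(X_k^2-\sigma^2)/c_*$. By Lemma \ref{cov}, the covariances of $\widehat Y_k-Y_k$ are $O(k^{-4\alpha})$. Define $\widehat\Lambda_x$ and $\widehat U_x$ by replacing $Y$ with $\widehat Y$, keeping the same constant $z_L$. Then
\[
\E\log^2(\widehat\Lambda_x/\Lambda_x)\le C\sum_{j,k>r_0}(jk)^{\alpha-1}(1+|j-k|)^{-4\alpha}\le Cr_0^{-2\alpha}.
\]
Recall that $r_0$ grows as a power of $L$. By hypercontractivity and a union bound, $1/2\le\widehat\Lambda_x/\Lambda_x\le2$ for all $L\le x\le T$, with probability tending to one. On this event, the weights $L^{-1}\widehat\Lambda_x1_{\widehat U_x\le2K_1}$, $x\in\mathcal J$, lie between $\mu^-/2$ and $2\mu$. Normalize them to obtain $\widehat\mu$, taking the uniform law if they all vanish. \qed

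\subsection{A forgetting theorem}

For $x\in\mathcal J$ and $x\le y\le T$, let
\[
D_x(y)=\exp\Big(\int_x^yu_x\,dB-\frac12\int_x^yu_x^2\,dt\Big),\qquad D_x=D_x(T),\qquad Q_x=\Lambda_xD_xP.
\]
The measure $Q_x$ agrees with $P_x$ on $\mathcal F_x$. Under $Q_x$, the increments $d\widetilde B=dB-u_x1_{(x,T)}dt$ after $x$ are Brownian and independent of $\mathcal F_x$. Hence
\begin{equation}\label{restart}
\xi=\widetilde\xi+(1-\chi_x)m_x\quad\text{on }(x,T),
\end{equation}
where $\widetilde\xi$ is independent of $\mathcal F_x$ and has the law that $\xi^x$ has under $P$. The next result says that a restart at a quiet time cannot make a rare event likely.

\begin{prop}\label{hide}
For every $K$ and $\eta>0$ there is $C$ such that, for all $L$ and all events $\mathcal A$,
\[
\sum_{x\in\mathcal J}\E[\mu(x)D_x1_{\mathcal A}]\le\eta+C\sqrt{P(\mathcal A)}.
\]
\end{prop}
{\bf Proof: } Apply Gaussian concentration to the norm of $v_x$ in $L^2(x+r,x+KL)$, for each dyadic $r\le L$. The covariance operators are uniformly bounded. So deviations of size $10^{-2}\sqrt{\log(L/r)}+z$ have total probability tending to zero as $z\to\infty$, uniformly in $L$. By Lemma \ref{cost} and (\ref{u}), it follows that
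\[
\int_y^Tu_x^2\,dt\le0.95\log\frac L{y-x+1}+K_2\qquad\text{for all }x\le y\le T,
\]
with $Q_x$-probability close to one when $K_2$ is large.

Given $\mathcal F_x$, the integral $\int_y^Tu_x\,d\widetilde B$ is a time-changed Brownian motion as $y$ decreases. It is therefore at most $0.02\int_y^Tu_x^2\,dt+z$ for all $y$, with probability at least $1-e^{-0.04z}$. Also $\log(D_x/D_x(y))=\int_y^Tu_x\,d\widetilde B+\frac12\int_y^Tu_x^2\,dt$, and $0.52\times0.95<1/2$. So for a large $K_3$, the event
\[
\mathcal R_x=\Big\{D_x\le K_3\Big(\frac L{y-x+1}\Big)^{1/2}D_x(y)\ \text{ for all }x\le y\le T\Big\}
\]
satisfies $Q_x(\mathcal R_x^c)\le\eta/K$. Thus $\sum_x\E[\mu(x)D_x1_{\mathcal R_x^c}]\le\eta$.

Let $\Sigma=\sum_x\mu(x)D_x1_{\mathcal R_x}$. For $x\le y$, conditioning on $\mathcal F_y$ shows that $\E[\mu(x)D_x(y)\mu(y)D_y]=\E[\mu(x)D_x\mu(y)]$. Therefore
\[
\E\Sigma^2\le2K_3\sum_{x\in\mathcal J}\E\Big[\mu(x)D_x\sum_{y\in\mathcal J,\,y\ge x}\mu(y)\Big(\frac L{y-x+1}\Big)^{1/2}\Big].
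\]
Since $3/5>1/2$, (\ref{frost}) bounds the inner sum by a constant depending on $K$. Also $\sum_x\E[\mu(x)D_x]\le K$. Hence $\E\Sigma^2\le C$, and Cauchy--Schwarz concludes the proof. \qed

We can now show that distant noise is not needed to determine a quantity of the past.

\begin{theorem}\label{thforget}
Let $q\ge2$, $\theta\in\Theta$ and $\eta>0$. There are $K$, $L_0$ and $\delta\in(0,\eta)$ such that the following holds for all dyadic $L\ge L_0$ and all $z>0$, with $T=KL$. Let $A$ be a real random variable and $\Xi$ a random element, both functions of $\xi|_{(-\infty,0)}$. Suppose that, for some measurable $f$,
\[
P\big(|A-f(\Xi,X_1,\dots,X_T,\xi|_{(T-L,T)})|>z\big)\le\delta .
\]
Then $P(|A-g(\Xi,X_1,\dots,X_T)|>z)\le\eta$ for some measurable $g$.
\end{theorem}
{\bf Proof: } Take $K$, $L_0$ and $\widehat\mu$ from Proposition \ref{quiet}, applied with $\eta/2$. Fix $x\in\mathcal J$ and work under $Q_x$. By (\ref{restart}), on $(x,T)$,
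\[
\wick{\xi^q}=\sum_{j=0}^q\binom qj\wick{\widetilde\xi^{\,q-j}}\ \mathrm{He}_j\big((1-\chi_x)m_x;\E_Pm_x^2\big),
\]
where $\mathrm{He}_j(\cdot\,;v)$ is the Hermite polynomial with variance $v$. So $X_{x+2},\dots,X_T$ and $\xi|_{(T-L,T)}$ are functions of $\widetilde\xi|_{(x+1,T)}$. They are independent of $\mathcal F_x$.

Only $X_{x+1}$ still involves the past. Its second moment is bounded uniformly in $x$ and $L$. Indeed, the factor $\mathrm{He}_j$ has $L^2(Q_x)$ norm at most $C(t-x)^{-j\alpha/2}$, and $q\alpha<1$. Write $\widetilde\xi=\zeta a+\widetilde\xi'$, where $a\ge0$ is a fixed bump in $(x,x+1)$ of unit Cameron--Martin norm and $\zeta$ is standard normal and independent of $\widetilde\xi'$. The variable $\zeta$ does not affect $\widetilde\xi|_{(x+1,T)}$.

Now $X_{x+1}$ is a polynomial of degree $q$ in $\zeta$ with a fixed positive leading coefficient. Its other coefficients are independent of $\zeta$ and bounded in $L^2$. So there are $c>0$ and a unit interval $\mathcal U$, not depending on $x$ or $L$, such that the density of $X_{x+1}$ given $(\mathcal F_x,\widetilde\xi')$ is at least $c$ on $\mathcal U$, except on an event of probability at most $\eta/(4K)$.

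Define a randomized predictor $g_x$ by evaluating $f$ as follows. Keep $\Xi,X_1,\dots,X_x$. Replace $X_{x+1}$ by an independent uniform variable on $\mathcal U$. Replace all later arguments by an independent sample from their $Q_x$-law. Let $\mathcal A$ be the event in the hypothesis. The density bound and $\mu(x)\le\Lambda_x/L$ give
\[
\sum_{x\in\mathcal J}\E\big[\mu(x)1_{|A-g_x|>z}\big]\le\frac\eta4+\frac1c\sum_{x\in\mathcal J}\E[\mu(x)D_x1_{\mathcal A}].
\]
By Proposition \ref{hide}, applied with $c\eta/8$, the right side is at most $\eta/2$ when $\delta$ is small. Draw $x$ from $\widehat\mu$ and use $g_x$. The error probability is at most $\eta$. By Fubini's theorem, the auxiliary randomness can be frozen at one value. \qed

By stationarity, the origin may be moved to any integer. Since $\xi(-\cdot)$ has the law of $\xi$, the theorem also holds with time reversed.

\section{Applications to the estimation of $H$}\label{S5}

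\subsection{A corrected wavelet variation}

We need one statistic that separates the parameters at rate $\sqrt N$. We get it by cancelling, across scales, the terms responsible for the noncentral limits in \cite{BT,CTV}.

\begin{lemma}\label{test}
Let $\Theta_1\subset\Theta$ be compact and $\theta_0\in\Theta_1$. For large $N$ there are statistics $\Psi_N\in\R^2$ whose mean $\Psi(\theta)$ is smooth, does not depend on $N$, and has an invertible derivative at $\theta_0$. Moreover, for some $c>0$, all $p\ge1$ and all $\theta\in\Theta_1$,
\[
|\Psi(\theta)-\Psi(\theta_0)|\ge c|\theta-\theta_0|,\qquad\|\Psi_N-\Psi(\theta)\|_{L^p(P_\theta)}\le C_p\big(N^{-1/2}+|\theta-\theta_0|N^{-c}\big).
\]
\end{lemma}
{\bf Proof: } For $a=1,2,4,\dots,2^q$ and $N'=N-2^{q+1}$, consider the Haar variation
\[
V_N(a)=\frac1{N'}\sum_{0\le k<N'}\Big(\sum_{i=1}^a(X_{k+a+i}-X_{k+i})\Big)^2.
\]
In (\ref{prod}), the kernel of the chaos of order $2r$ has mass $a^{2H+r\alpha}$ times its mass at scale $1$. For $r=q$ the mass is zero. Let $R_r$ be the component of $V_N(1)$ in the chaos of order $2r$. By Lemma \ref{cov}, uniformly on $\Theta_1$,
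\[
V_N(a)=\sigma^2(4-4^H)a^{2H}+\sum_{r=1}^{q-1}a^{2H+r\alpha}R_r+O_{L^2}(N^{-1/2}),\qquad\|R_r\|_2\le CN^{-\alpha}.
\]
Let $\mathcal P(z)=\prod_{r=1}^{q-1}(z-2^{2H_0+r\alpha_0})=\sum_jb_jz^j$, and put $\Psi_N=\sum_jb_j\big(V_N(2^j),V_N(2^{j+1})\big)$. The coefficient of each $R_r$ in $\Psi_N$ is $O(|\theta-\theta_0|)$, so hypercontractivity gives the moment bound. The mean is
\[
\Psi(\theta)=\sigma^2(4-4^H)\,\mathcal P(4^H)\,(1,4^H),\qquad\text{with }\mathcal P(4^{H_0})\ne0.
\]
Its derivative at $\theta_0$ is invertible, and $\Psi(\theta)=\Psi(\theta_0)$ only if $\theta=\theta_0$. Compactness gives the lower bound. \qed

\subsection{Local asymptotic normality}

\begin{prop}\label{same}
For every $\theta\in\Theta$, $\ \lim_{n\to\infty}\limsup_{N\to\infty}N^{-1}\E|S_N^{(n)}-\ell_N|^2=0$.
\end{prop}
{\bf Proof: } We argue on one coordinate. We have $\ell_N=\E[S_N^{(n)}\mid X_1,\dots,X_N]$. By (\ref{L4}), $S_N^{(n)}/\sqrt N$ is bounded in $L^4$, uniformly for $N\ge n$. So it suffices to approximate it in probability by a function of the sample. Dropping the last block, we may assume that $N=Mn$.

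Fix $z,\eta>0$. Theorem \ref{thforget} with $\eta$ gives $(K,\delta)$. With $\delta$ in place of $\eta$, it gives $(K',\delta')$. For a small $\epsilon>0$, let $L$ be the power of two in $[\epsilon N,2\epsilon N)$. Take $G$ from Lemma \ref{wav}. Let $A'$ be the sum of the $G_j/\sqrt N$, $0\le j<M$, whose wavelets are supported in $(0,N)$. Let $A$ be the sum of those supported in $(KL,N-K'L)$. Then
\[
\limsup_N\|A-A'\|_2\le C\sqrt{(K+K')\epsilon},
\]
with $C$ independent of $n$. Fix $\epsilon$, independently of $n$, so that $P(|A-A'|>z)\le\delta'/2$ for large $N$.

By Lemma \ref{wav} and (\ref{sub}), the variables $A'$, $\tau_{0,N}/\sqrt N$ and $S_N^{(n)}/\sqrt N$ are arbitrarily close in $L^2$ when first $n$, then $N$, is large. The law of the density in Lemma \ref{margin} does not depend on $n$ or $N$. Hence we also have $P^*(|A'-\tau_{0,N}/\sqrt N|>z)\le\delta'/2$. Freezing the independent randomness in $P^*$, we obtain $f$ such that
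\[
P\big(|A-f(\xi|_{(0,L)},X_1,\dots,X_N,\xi|_{(N-L,N)})|>2z\big)\le\delta'.
\]
Apply Theorem \ref{thforget} with origin $N-K'L$ and $\Xi=(\xi|_{(0,L)},X_1,\dots,X_{N-K'L})$. This removes the right margin, with error probability at most $\delta$. Apply it again in reversed time, with origin $KL$ and $\Xi=(X_{KL+1},\dots,X_N)$. This removes the left margin, with error probability at most $\eta$. So, for large $n$ and then large $N$, the variable $S_N^{(n)}/\sqrt N$ is within $4z$ of a function of the sample with probability at least $1-3\eta$. \qed

\begin{theorem}\label{thLAN}
Let $q\ge2$, $H\in(1/2,1)$ and $\sigma>0$. The Fisher information per observation $N^{-1}\E\,\ell_N\ell_N^\top$ converges to the positive definite matrix $I(\theta)$, and (\ref{LAN}) holds for every $h\in\R^2$.
\end{theorem}
{\bf Proof: } Propositions \ref{completed} and \ref{same} give the convergence of the information and the central limit theorem for $\ell_N$. Apply Lemma \ref{test} with $\theta_0=\theta$. The Cram\'er--Rao inequality gives $|\Psi'(\theta)h|^2\le CN^{-1}\E(h^\top\ell_N)^2$, so $I(\theta)$ is positive definite.

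Fix $h$, and let $n=n(N)$ tend to infinity slowly enough. By the same two propositions, the likelihood ratio $\mathcal L_N'$ of the completed model satisfies
\[
\mathcal L_N'=\exp\big(h^\top\ell_N/\sqrt N-\tfrac12h^\top I(\theta)h\big)+o_P(1).
\]
The limit law has mean one, and $\E\mathcal L_N'\le1$. So $\mathcal L_N'$ is uniformly integrable and its mean tends to one. It is also close in probability to a function of the sample. Hence $\mathcal L_N'-\E[\mathcal L_N'\mid X_1,\dots,X_N]\to0$ in $L^1$. The likelihood ratio $\mathcal L_N$ of the sample dominates this conditional expectation and has mean at most one. Therefore $\mathcal L_N-\mathcal L_N'\to0$ in $L^1$, and (\ref{LAN}) follows. \qed

\subsection{Maximum likelihood}

\begin{theorem}\label{thMLE}
Let $q\ge2$, let $\Theta_0\subset\Theta$ be compact, and let the true value $\theta_0=(H_0,\sigma_0)$ be interior to $\Theta_0$. Let $\widehat\theta_N$ be a measurable maximizer of $p_{N,\theta}(X_1,\dots,X_N)$ over $\Theta_0$. Then
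\[
\sqrt N(\widehat\theta_N-\theta_0)=I(\theta_0)^{-1}\frac{\ell_N}{\sqrt N}+o_P(1)\xrightarrow{\ \mathcal D\ }\mathcal N\big(0,I(\theta_0)^{-1}\big),
\]
with convergence of all moments. Moreover,
\[
2\log\frac{\max_{\theta\in\Theta_0}p_{N,\theta}}{\max_{(H_0,\sigma)\in\Theta_0}p_{N,(H_0,\sigma)}}\xrightarrow{\ \mathcal D\ }\chi^2_1.
\]
\end{theorem}
{\bf Proof: } We follow the scheme of \cite{IH}. Write $p_h$ and $P_h$ for the density and the law at $\theta_0+h/\sqrt N$, and put $\varphi(h,x)=p_h(x)^{1/4}$. Cover $\sqrt N(\Theta_0-\theta_0)$ by squares of the unit lattice. For large $N$, the corresponding parameters stay in a compact set $\Theta_1\subset\Theta$. By (\ref{L4}), on each such square $\square$,
\begin{equation}\label{sob}
\int_{\R^N}\|\varphi(\cdot,x)\|_{W^{1,4}(\square)}^4\,dx\le C.
\end{equation}
Let $\square$ be at distance $u\ge1$ from the origin, and put $\mathcal A=\{|\Psi_N-\Psi(\theta_0)|\le cu/(2\sqrt N)\}$. Since $u\le C\sqrt N$, Lemma \ref{test} gives
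\[
P_0(\mathcal A^c)+\sup_{h\in\square}P_h(\mathcal A)\le C_pu^{-p}\qquad\text{for every }p.
\]
In dimension two, $\|\varphi\|_\infty^4\le C\|\varphi\|_{L^4}^2\|\varphi\|_{W^{1,4}}^2$. With (\ref{sob}) and Cauchy--Schwarz, this yields
\[
P_0\Big(\sup_{h\in\square}p_h\ge p_0\Big)\le P_0(\mathcal A^c)+\int_{\mathcal A}\sup_{h\in\square}p_h\,dx\le P_0(\mathcal A^c)+C\sup_{h\in\square}P_h(\mathcal A)^{1/2}.
\]
Summing over the squares, we get $P_0(\sqrt N|\widehat\theta_N-\theta_0|>u)\le C_pu^{-p}$ for every $p$. The same bound holds for the maximizer under the constraint $H=H_0$.

By (\ref{sob}) and Morrey's inequality, the $\frac12$-H\"older norm of $h\mapsto(p_h/p_0)^{1/4}$ on any fixed square is bounded in $L^4(P_0)$. These processes are therefore tight, and (\ref{LAN}) holds uniformly on compact sets of $h$. Maximizing the quadratic expansion, with and without the constraint, gives both limits. The tail bound gives the convergence of moments. \qed

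\begin{remark}
By Theorem \ref{thLAN} and H\'ajek's convolution theorem \cite{IH}, the limit law of any regular estimator of $\theta$ is $\mathcal N(0,I(\theta)^{-1})$ convolved with another law. By Theorem \ref{thMLE} and Le Cam's third lemma, $\widehat\theta_N$ is regular and attains this bound at every interior point. The $\chi^2$ limit gives asymptotic confidence sets for $H$ that need neither $I(\theta)$ nor Rosenblatt quantiles.
\end{remark}

\begin{remark}
The order $q$ is assumed known, and the limits are stated for each fixed true parameter. We obtain $I(\theta)$ as a subadditive limit, with $I(\theta)\le J_n/n$ for every $n$, but not in closed form. We do not address the numerical evaluation of the likelihood.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AT} A. Ayache and C.A. Tudor (2023), Asymptotic normality for a modified quadratic variation of the Hermite process. arXiv:2304.10947.
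\bibitem{BT} J.-M. Bardet and C.A. Tudor (2010), A wavelet analysis of the Rosenblatt process: chaos expansion and estimation of the self-similarity parameter. Stochastic Process. Appl. 120, 2331--2362.
\bibitem{BT2} J.-M. Bardet and C.A. Tudor (2014), Asymptotic behavior of the Whittle estimator for the increments of a Rosenblatt process. J. Multivariate Anal. 131, 1--16.
\bibitem{Be} N. Berestycki (2017), An elementary approach to Gaussian multiplicative chaos. Electron. Commun. Probab. 22, no. 27.
\bibitem{BRR} P.J. Bickel, Y. Ritov and T. Ryd\'en (1998), Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. Ann. Statist. 26, 1614--1635.
\bibitem{BF} A. Brouste and M. Fukasawa (2018), Local asymptotic normality property for fractional Gaussian noise under high-frequency observations. Ann. Statist. 46, 2045--2061.
\bibitem{CC} P. Carmona and L. Coutin (1998), Fractional Brownian motion and the Markov property. Electron. Commun. Probab. 3, 95--107.
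\bibitem{CTV} A. Chronopoulou, C.A. Tudor and F. Viens (2011), Self-similarity parameter estimation and reproduction property for non-Gaussian Hermite processes. Commun. Stoch. Anal. 5, 161--185.
\bibitem{CRTT} M. Clausel, F. Roueff, M.S. Taqqu and C.A. Tudor (2014), Wavelet estimation of the long memory parameter for Hermite polynomial of Gaussian processes. ESAIM Probab. Stat. 18, 42--76.
\bibitem{CGLL} S. Cohen, F. Gamboa, C. Lacaux and J.-M. Loubes (2013), LAN property for some fractional type Brownian motion. ALEA 10, 91--106.
\bibitem{Da} R. Dahlhaus (1989), Efficient parameter estimation for self-similar processes. Ann. Statist. 17, 1749--1766.
\bibitem{DaM} B. Davis and I. Monroe (1984), Randomly started signals with white noise. Ann. Probab. 12, 922--925.
\bibitem{DM} R.L. Dobrushin and P. Major (1979), Non-central limit theorems for non-linear functionals of Gaussian fields. Z. Wahrsch. Verw. Gebiete 50, 27--52.
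\bibitem{Go} E. Gobet (2001), Local asymptotic mixed normality property for elliptic diffusion: a Malliavin calculus approach. Bernoulli 7, 899--912.
\bibitem{IH} I.A. Ibragimov and R.Z. Has'minskii (1981), Statistical Estimation: Asymptotic Theory. Springer.
\bibitem{Ja} S. Janson (1997), Gaussian Hilbert Spaces. Cambridge University Press.
\bibitem{KMS} M. Kac, W.L. Murdock and G. Szeg\H o (1953), On the eigenvalues of certain Hermitian forms. J. Rational Mech. Anal. 2, 767--800.
\bibitem{KR} A.N. Kolmogorov and Yu.A. Rozanov (1960), On strong mixing conditions for stationary Gaussian processes. Theory Probab. Appl. 5, 204--208.
\bibitem{LY} L. Le Cam and G.L. Yang (1988), On the preservation of local asymptotic normality under information loss. Ann. Statist. 16, 483--520.
\bibitem{LR} E.L. Lehmann and J.P. Romano (2005), Testing Statistical Hypotheses, 3rd ed. Springer.
\bibitem{LNNT} L. Loosveldt, Y. Nachit, I. Nourdin and C.A. Tudor (2025), Malliavin smoothness of the Rosenblatt process. arXiv:2511.10299.
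\bibitem{LT} L. Loosveldt and C.A. Tudor (2024), Modified wavelet variation for the Hermite processes. arXiv:2403.05140.
\bibitem{Ta} M.S. Taqqu (1979), Convergence of integrated processes of arbitrary Hermite rank. Z. Wahrsch. Verw. Gebiete 50, 53--83.
\bibitem{Th} D.J. Thouless (1969), Long-range order in one-dimensional Ising systems. Phys. Rev. 187, 732--733.
\bibitem{TV} C.A. Tudor and F. Viens (2009), Variations and estimators for self-similarity parameters via Malliavin calculus. Ann. Probab. 37, 2093--2134.
\bibitem{Ya} P.A. Yaskov (2022), On the Davis--Monroe problem. Russian Math. Surveys 77, 1155--1157.
\end{thebibliography}
\end{document}
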